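\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bA}{\mathbf{A}}
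\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ug}{\bar{\gamma}}
\newcommand{\Climb}{\texttt{Climb}}
\newcommand{\SBAI}{\texttt{Sentinel-BAI}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

\title{Price of Safety in Linear Best Arm Identification:\\ From Minimum Distance to Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In safe linear best-arm identification, the agent starts from a level $\ug$ at which all arms are known to be safe, and must raise it without violating an unknown linear constraint. Methods based on confidence ellipsoids pay for this escalation once per dimension. We prove that its true cost is governed by the minimum distance of linear codes generated by the arms, and is often independent of the dimension $d$. For every finite arm set we find, instance by instance, the leading term of the sample complexity as $\ug\to0$, up to factors polylogarithmic in $d/\delta$. For $K\ge d^2$ arms in general position and any fixed instance, our bounds match up to universal constants for every $\delta\le1/200$. The leading term is then of order
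\[
\sigma^2\log\frac1\delta\cdot\min\Big\{d,\;1+\frac{\log(1/\delta)}{\log K}\Big\}\cdot\log\frac1{\ug},
\]
where $\sigma$ is the noise level of the safety signal. The algorithm escalates a few random sentinel arms. The lower bound is a speed limit on the growth of the design matrix, which every safe algorithm obeys.
\end{abstract}

\section{Introduction}\label{sec:intro}

In fixed-confidence \emph{best-arm identification} (BAI), an agent pulls arms one at a time and observes noisy rewards. It stops once it can name a near-optimal arm with probability $1-\delta$. In the linear version \citep{soare}, the $K$ arms are vectors of $\R^d$ and the mean reward is an unknown linear function.

\citet{shang} added a stage-wise safety constraint to this problem. An arm $\bx$ can be pulled at any level $\gamma\in[0,1]$, which stands for a dose or an input power. With high probability, every action $\gamma\bx$ that is played must satisfy an unknown linear constraint. The agent is only told one level $\ug$ at which all arms are safe. A pull at level $\gamma$ carries information proportional to $\gamma^2$, so when $\ug$ is conservative the agent has to \emph{escalate}.

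The algorithm of \citet{shang} does so after a forced-exploration phase whose length is polynomial in $1/\ug$. These authors note that a lower bound is missing, and they leave open the analysis of levels that change over time. The price of safety itself was thus unknown: how many pulls must \emph{every} safe algorithm spend on escalation?

There is a natural guess. To double all the levels, one halves the confidence ellipsoid of the safety parameter, which takes about $d\log(1/\delta)$ pulls. This suggests a price of $d\log(1/\delta)\log(1/\ug)$. We show that the guess can be too large by a factor of $d$. The agent does not need to estimate the safety parameter during escalation. It only needs to bound its size, and a few random arms often suffice for that. On the other hand, we show that this shortcut disappears for every arm set once $\log(1/\delta)$ is of order $d\log K$.

\paragraph{Contributions.}
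(i) We attach to each instance and each level a linear code. We prove that a doubling of the level costs any safe algorithm at least of order $\sigma^2\kappa\log(1/\delta)$ pulls, where $1/\kappa$ is the weighted minimum distance of the code. As $\delta$ decreases, $\kappa$ is replaced by larger quantities that reach the dimension (Theorem~\ref{thm:lower}). To our knowledge this is the first lower bound in the literature on this model that accounts for escalation.
(ii) We give one algorithm that meets this bound on all instances, up to polylogarithmic factors in $d/\delta$ (Theorem~\ref{thm:upper}).
(iii) The bounds match up to universal constants in three cases: a fixed instance at constant confidence, any instance at high confidence, and arms in general position throughout the transition (Corollaries~\ref{cor:all} and~\ref{cor:generic}). In the transition, the optimal sample complexity is \emph{quadratic} in $\log(1/\delta)$.

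These results concern the term of order $\log(1/\ug)$. The ordinary cost of identification is part of a remainder of order $\log\log(1/\ug)$, which we do not optimize.

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:formulation} sets up the problem. Section~\ref{sec:main} contains the algorithm and the results, and Section~\ref{sec:examples} works out examples. The main proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{Best-arm identification.}
Without safety constraints, the optimal sample complexity is $T^\star\log(1/\delta)$ as $\delta\to0$, and $T^\star\log(1/(2.4\delta))$ is a lower bound for every $\delta$ \citep{garivier,degenne}. At moderate confidence the problem can be harder than this limit suggests \citep{simchowitz}. Under stage-wise safety we find the opposite effect: extrapolating from small $\delta$ can overstate the complexity by a factor of $d$.

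\paragraph{Multi-armed bandits with constraints.}
\citet{camilleri}, \citet{carlsson} and \citet{das} constrain the recommendation but not the pulls, so there is nothing to escalate. Besides \citet{shang}, the closest work is that of \citet{wang}, who raise the levels of independent arms in epochs. Their upper bound has one escalation term per arm, which grows like $2^{4\sqrt{\log_2(1/\ug)}}$. Their lower bound is for learners that are handed the safe levels, and has no such term.

\paragraph{Safe learning.}
Safe regret minimization \citep{amani,moradipari,pacchiano,hutchinson} and safe Bayesian optimization \citep{sui} usually play only actions that are safe throughout a least-squares confidence region. Remark~\ref{rem:ellipsoid} explains why such rules pay the full dimension.

\paragraph{Tools.}
Testing a linear map on a few random inputs goes back to \citet{freivalds} and \citet{schwartz}, and bounding its norm in this way to \citet{dixon}. Our sequential test is of the type of \citet{wald}. The quantities $\kappa_p$ below are weighted versions of the generalized Hamming weights of \citet{wei}. The log-determinant potential is standard in upper bounds for linear bandits \citep{abbasi}, and we use it for a lower bound. Lemma~\ref{lem:net} builds on conformal decompositions \citep{rockafellar}. Its second part is a known fact about weighted least squares \citep{stewart}.

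\section{Problem Formulation}\label{sec:formulation}

We write $[K]=\{1,\dots,K\}$ and $\|\bv\|_{\bA}^2=\bv^\top\bA\bv$. The restriction of a vector $\bc$ to a set $S$ of coordinates is $\bc_S$.

\subsection{Best-arm identification with safety constraints}

The arms $\cX=\{\bx_1,\dots,\bx_K\}$ are nonzero and span $\R^d$. At round $t$, the agent picks an index $k_t$ and a level $\gamma_t\in[0,1]$, possibly at random. It plays the action $\bz_t=\gamma_t\bx_{k_t}$ and observes a reward and a safety signal,
\[
r_t=\bz_t^\top\btheta+\epsilon_t,\qquad s_t=\bz_t^\top\bmu+\epsilon'_t.
\]
An action $\bz$ is \emph{safe} if $\bz^\top\bmu\le1$. This is the model of \citet{shang}, with the safety signal divided by their threshold $\eta_0<0$. We put
\[
m_k=\bx_k^\top\bmu,\qquad \bmm=(m_k)_{k\in[K]},\qquad \bA_t=\sum_{i\le t}\bz_i\bz_i^\top,\qquad \bG=\sum_{k}\bx_k\bx_k^\top.
\]

\begin{assumption}[Noise]
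The $\epsilon_t$ and $\epsilon'_t$ are independent centered Gaussian variables, with known variances $\sigma_{\mathrm r}^2>0$ and $\sigma^2\ge1$ respectively.
\end{assumption}

The upper bound only uses sub-Gaussian tails, and the lower bound does not use $\sigma\ge1$.

\begin{assumption}[Known safe level]
An instance is any pair $\nu=(\btheta,\bmu)\in\R^d\times\R^d$ with $\ug m_k\le1$ for all $k$. The agent knows $\ug$.
\end{assumption}

\paragraph{Learning objective.}
Fix $\varepsilon>0$. The agent stops at a time $\tau$ and recommends an action. The recommendation is \emph{correct} if it is safe and its mean reward is within $\varepsilon$ of that of the best safe action. An algorithm is \emph{$\delta$-valid} if, on every instance, the probability that it makes an unsafe pull or an incorrect recommendation is at most $\delta$.

Throughout, $L=\log(1/\delta)$ and $\Lambda=\log(1/\ug)\ge2$. The letters $c$ and $C$ denote universal positive constants. Constants in $O(\cdot)$ may depend on $\cX,\sigma,\sigma_{\mathrm r},\varepsilon,\delta$ and on a bound $D\ge\|\btheta\|$, which the agent need not know. They do not depend on $\ug$ or on the algorithm. They do not depend on $\bmu$ either, except when we say that $\bmu$ is \emph{fixed}.

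\subsection{The codes of an instance}

For $\lambda\in[0,\Lambda]$, split the arms into
\[
P_\lambda=\{k:m_k>e^\lambda\},\qquad N_\lambda=\{k:m_k<-e^\lambda\},\qquad Z_\lambda=\{k:|m_k|\le e^\lambda\}.
\]
At level $e^{-\lambda}$, the arms of $P_\lambda$ are unsafe. The arms of $N_\lambda$ give a visibly negative signal, so they can be pulled at level $1$. The arms of $Z_\lambda$ are undecided.

A \emph{code} is a linear subspace of $\R^Z$, for a finite set $Z$. For disjoint $N,Z\subseteq[K]$, let
\[
\cC(N,Z)=\big\{(\bx_k^\top\bv)_{k\in Z}\;:\;\bv\in\R^d,\ \bx_j^\top\bv=0\text{ for all }j\in N\big\},
\qquad \cC_\lambda=\cC(N_\lambda,Z_\lambda).
\]
The code $\cC_\lambda$ describes what remains unknown about the undecided arms once those of $N_\lambda$ are measured. If $e^\lambda\ge\|\bmm\|_\infty$, it is the \emph{full code} $\cC_\cX=\cC(\emptyset,[K])$, of dimension $d$.

\subsection{Complexity measures}

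Let $\cC\subseteq\R^Z$ be a code. The support $\supp U$ of a subspace $U$ is the set of coordinates that do not vanish identically on $U$. For an integer $p\ge1$, define
\[
\kappa_p(\cC)=\min\Big\{\sum_{k\in Z}\omega_k\;:\;\omega\ge0,\ \sum_{k\in\supp U}\omega_k\ge\dim U\ \text{ for all subspaces }U\subseteq\cC\text{ with }\dim U\le p\Big\}.
\]
We write $\kappa=\kappa_1$. For $\cC\ne\{0\}$, with $\pi$ ranging over distributions on $Z$,
\[
\frac1{\kappa(\cC)}=\max_{\pi}\ \min_{\bc\in\cC\setminus\{0\}}\pi\{k:c_k\ne0\}.
\]
This is the relative minimum distance of $\cC$ under the best weighting of its coordinates.

For $\alpha\in(0,1)$, let $q_\alpha(\cC)$ be the least $q$ for which there is a random set $S\subseteq Z$ with $|S|\le q$ and $\bbP(\bc_S=0)\le\alpha$ for every nonzero $\bc\in\cC$. Both $\kappa_p$ and $q_\alpha$ vanish on the zero code.

\begin{lemma}\label{lem:basic}
If $\dim\cC=r\ge1$, then $\max\{\kappa,\min(p,r)\}\le\kappa_p\le r$ and $q_\alpha\le\min\{r,\lceil\kappa\log(1/\alpha)\rceil\}$.
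\end{lemma}
\begin{proof}
The lower bounds follow from the definition. Choose $r$ coordinates on which restriction is injective on $\cC$. They meet each $\supp U$ in at least $\dim U$ places, so $\kappa_p\le r$ and $q_\alpha\le r$. Finally, $q$ independent draws from the optimal $\pi$ miss the support of $\bc\ne0$ with probability at most $e^{-q/\kappa}$.
\end{proof}

\section{Safe Best-Arm Identification}\label{sec:main}

The algorithm maintains a \emph{scale} $u$ such that level $1/u$ is safe for all undecided arms. It lowers $u$ by pulling only a few random \emph{sentinels}. It pulls the other arms only near the scales at which some of them become decided.

\subsection{Sentinel phase}

Algorithm~\ref{alg:climb} doubles the level of a set $S$ of sentinels for as long as all their safety signals look small. It also stops when the scale approaches a floor $u_0$.

\begin{algorithm}[ht]
\caption{\Climb$(S,u,u_0,\alpha,\delta')$}\label{alg:climb}
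\begin{algorithmic}[1]
\STATE $h\gets2\sigma^2\log(1/\alpha)$, \ $w\gets u$
\WHILE{$w>2u_0$}
\FOR{$k\in S$}
\STATE \emph{Test}: pull $\bx_k/w$ until the sum $Y_i$ of the first $i$ safety signals of this test has $|Y_i|\le i/4-h$
\STATE If this has not happened after $i_{\max}=\lceil16h+512\sigma^2\log(4|S|\Lambda/\delta')\rceil$ pulls, \textbf{return} $w$
\ENDFOR
\STATE $w\gets w/2$
\ENDWHILE
\STATE \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:climb}
Let $1\le u\le1/\ug$, $u_0\ge1$ and $\alpha,\delta'\le1/2$. Let $M=\|\bmm_S\|_\infty$. With probability at least $1-\alpha-2\delta'$:
\begin{enumerate}
\item[(a)] every value $w<u$ reached by \Climb{} satisfies $w\ge M$;
\item[(b)] the returned value is at most $\max\{2u_0,8M\}$;
\item[(c)] if $J$ scales are tested, the number of pulls is at most $C\sigma^2|S|\big(J\log(1/\alpha)+\log(|S|\Lambda/\delta')\big)$.
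\end{enumerate}
For $S=\emptyset$ we take $M=0$, and there is no pull.
\end{lemma}

\subsection{The full algorithm}

Let $\delta'=\delta/(10Kd\Lambda)$. To \emph{measure} the mean safety signal of an action to accuracy $a$ is to average it over $\lceil2\sigma^2a^{-2}\log(2/\delta')\rceil$ fresh pulls. The error exceeds $a$ with probability at most $\delta'$. Rewards are measured in the same way, with $\sigma_{\mathrm r}$ in place of $\sigma$.

Algorithm~\ref{alg:main} keeps a partition $(P,N,Z)$ of the arms and a final level $g_k$ for each arm. We write $\rk Z$ for the rank of $\{\bx_k:k\in Z\}$.

\paragraph{Sweeps.}
A \emph{sweep} measures $m_k/u$ to accuracy $1/8$ for each $k\in Z$, by pulling $\bx_k/u$. If the result exceeds $1/4$, arm $k$ moves to $P$ and $g_k$ is set to $1/u$. If it is below $-1/4$, arm $k$ moves to $N$. The sweep ends by halving $u$.

\paragraph{Choice of the sentinels.}
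Let
\begin{equation}\label{eq:alpha}
\alpha(Z)=\frac{\delta}{8(1+d-\rk Z)^2}.
\end{equation}
For each pair $(N,Z)$, fix a law of $S$ that attains $q_{\alpha(Z)}(\cC(N,Z))$. There is a constant $\Gamma\ge1$, depending only on $\cX$ and $\delta$, such that
\begin{equation}\label{eq:gamma}
\bbP\big(\|\bc\|_\infty>\Gamma\|\bc_S\|_\infty\big)\le\alpha(Z)\qquad\text{for all }N,Z\text{ and all }\bc\in\cC(N,Z).
\end{equation}
Indeed, let $\bc^0$ be a unit codeword. The sets $S$ with $\bc^0_S\ne0$ have total probability at least $1-\alpha(Z)$. For all of them, $\|\bc_S\|_\infty$ is bounded away from zero on one neighborhood of $\bc^0$. Finitely many such neighborhoods cover the unit sphere of the code, and there are finitely many codes.

The sentinels control the orthogonal projection $\bc$ of $\bmm_Z$ on $\cC(N,Z)$. The remainder $\be=\bmm_Z-\bc$ is linear in $\bmu$ and vanishes when $\bmm_N=0$. It is therefore a known linear function of $\bmm_N$, and can be estimated from the arms of $N$.

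\begin{algorithm}[ht]
\caption{\SBAI}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $u\gets1/\ug$, \ $Z\gets[K]$, \ $P,N\gets\emptyset$, \ $g_k\gets1$ for all $k$
\STATE Run one sweep
\WHILE{$u>1$ and $Z\ne\emptyset$}
\STATE Measure the arms of $N$ at level $1$, accurately enough to get $\hat\be$ with $\|\hat\be-\be\|_\infty\le1$
\STATE $u_0\gets\|\hat\be\|_\infty+1$; \ draw fresh sentinels $S$ for $(N,Z)$
\STATE $w\gets\Climb(S,u,u_0,\alpha(Z),\delta')$
\STATE $u\gets\min\{u,\,3\Gamma\max(w,u_0)\}$
\STATE Run sweeps until $\rk Z$ drops or $u\le1$
\ENDWHILE
\STATE Apply the decision rule
\end{algorithmic}
\end{algorithm}

\paragraph{Decision rule.}
Each arm $k$ is now pulled at level $g_k$. Measure its mean reward to accuracy $\varepsilon/32$, with result $\hat\rho_k$. Put $\hat D=\varepsilon/32+\max_k|\hat\rho_k|$ and $\zeta=\varepsilon/(256\hat D)$. Measure its mean safety signal to accuracy $\zeta$, with result $\hat s_k$, and put $\hat\beta_k=\max\{g_k,\hat s_k+\zeta\}$. Recommend $g_k\bx_k/\hat\beta_k$ for an index $k$ that maximizes $\hat\rho_k/\hat\beta_k$. If this maximum is negative, recommend the zero action.

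\subsection{Analysis}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\delta\in(0,1)$ and $\alpha_\lambda=\alpha(Z_\lambda)$. On every instance, with probability at least $1-\delta$, \SBAI{} makes only safe pulls, gives a correct recommendation, and satisfies
\[
\tau\le C\sigma^2\int_0^\Lambda q_{\alpha_\lambda}(\cC_\lambda)\log\frac1{\alpha_\lambda}\,d\lambda+O(\log\Lambda).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\delta\le1/200$ and $p_\delta=\max\{1,\lfloor L/(8\log(4K))\rfloor\}$. Consider a $\delta$-valid algorithm and an instance $\nu$ with $\ug m_k\le1/2$ for all $k$. If $\bbP_\nu(\tau\le B)\ge1/2$, then
\[
B\ge\frac{\sigma^2L}{1600}\int_0^\Lambda\kappa_{p_\delta}(\cC_\lambda)\,d\lambda-O(\log\Lambda).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Theorem~\ref{thm:lower} covers randomized algorithms, including those tailored to $\nu$. By Markov's inequality it applies with $B=2\bbE_\nu[\tau]$.

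In the corollaries, $\delta$ and the instances are as in Theorem~\ref{thm:lower}. We say that \emph{the price lies between $F_1$ and $F_2$} if every $\delta$-valid algorithm has median stopping time at least $cF_1-O(\log\Lambda)$, while \SBAI{} stops within $CF_2+O(\log\Lambda)$ pulls with probability at least $1-\delta$. If $F_1=F_2=F$, the price \emph{has order $F$}.

\begin{corollary}[Every arm set]\label{cor:all}
\leavevmode
\begin{enumerate}
\item[(a)] The price lies between $\sigma^2L\int_0^\Lambda\kappa(\cC_\lambda)\,d\lambda$ and $\sigma^2\log^2(d/\delta)\int_0^\Lambda\kappa(\cC_\lambda)\,d\lambda$.
\item[(b)] For fixed $\bmu$, it lies between $\sigma^2L\,\kappa(\cC_\cX)\Lambda$ and $\sigma^2L^2\kappa(\cC_\cX)\Lambda$. At constant confidence it thus has order $\sigma^2\kappa(\cC_\cX)\Lambda$.
\item[(c)] If $L\ge8d\log(4K)$, it has order $\sigma^2L\int_0^\Lambda\dim\cC_\lambda\,d\lambda$. For fixed $\bmu$ this is $\sigma^2Ld\Lambda$.
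\end{enumerate}
\end{corollary}

The next result describes the whole transition from (b) to (c). Vectors of $\R^d$ are \emph{in general position} if any $d$ of them are linearly independent. This holds almost surely for independent draws from a density.

\begin{corollary}[General position]\label{cor:generic}
Take $n\ge\max\{d^2,2\}$ vectors in general position, and let
\[
d_\delta=\min\Big\{d,\;1+\frac{L}{\log n}\Big\}.
\]
\begin{enumerate}
\item[(a)] If $\cX$ consists of these vectors and $\bmu$ is fixed, the price has order $\sigma^2L\,d_\delta\,\Lambda$.
\item[(b)] If $\cX$ consists of these vectors and their negatives, then uniformly in $\bmu$ the price has order $\sigma^2L\,d_\delta\,\big(\Lambda-\log\max\{1,\|\bmm\|_\infty\}\big)$.
\end{enumerate}
\end{corollary}

For $\log n\le L\le d\log n$, the price is of order $\sigma^2L^2\Lambda/\log n$. A growth faster than linear in $L$ is possible because safety cannot be boosted by repetition: running an algorithm again adds to the risk of a violation.

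Since both theorems are uniform in $\bmu$, they also give the worst case for each arm set. Let
\[
\kappa^{\mathrm{wc}}(\cX)=\max_{\bv\in\R^d}\ \kappa\Big(\cC\big(\{k:\bx_k^\top\bv<0\},\{k:\bx_k^\top\bv=0\}\big)\Big).
\]

\begin{corollary}[Worst case]\label{cor:wc}
The worst-case price over $\bmu$ lies between $\sigma^2L\,\kappa^{\mathrm{wc}}(\cX)\Lambda$ and $\sigma^2\log^2(d/\delta)\,\kappa^{\mathrm{wc}}(\cX)\Lambda$. If $\cX=-\cX$, then $\kappa^{\mathrm{wc}}(\cX)=\kappa(\cC_\cX)$.
\end{corollary}

\begin{remark}[Ellipsoids pay the dimension]\label{rem:ellipsoid}
Take $\bmu=0$ and $\bH_t=\sigma^2\ug^2\bG+\bA_t$. Suppose that every pull above level $\ug$ is safe for all $\bmu'$ with $\|\bmu'\|_{\bH_{t-1}}\le\sigma$, that is, within one standard error of the truth. Then all pulls satisfy $\bz_t^\top\bH_{t-1}^{-1}\bz_t\le\sigma^{-2}$, so $\log\det\bH_t$ grows by at most $\sigma^{-2}$ per round. Such a rule needs $2\sigma^2d\Lambda-O(1)$ pulls before the smallest eigenvalue of $\bA_t$ reaches a constant.
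\end{remark}

\section{Illustrations}\label{sec:examples}

\subsection{Impact of the arm set}

\begin{table}[ht]
\centering
\caption{The factor that replaces $d$ at constant confidence.}\label{tab}
\begin{tabular}{@{}ll@{}}\toprule
Arm set & $\kappa(\cC_\cX)$\\ \midrule
Canonical basis & $d$\\
Indicators of the $j$-subsets of $[d]$, with $1\le j\le d/2$ & between $d/j$ and $2d/j$\\
$K$ arms in general position & $K/(K-d+1)$\\
Hypercube $\{-1,1\}^d$ & at most $2$\\ \bottomrule
\end{tabular}
\end{table}

The entries of Table~\ref{tab} are checked as follows. For the basis, every coordinate is the support of a codeword. In general position, the minimal supports are all the sets of size $K-d+1$. On the hypercube, flipping a coordinate with $v_i\ne0$ changes $\bx^\top\bv$, so at least half of the arms have $\bx^\top\bv\ne0$.

For $j$-subsets, taking $\bv$ to be a basis vector and averaging gives the lower bound. A nonzero constant $\bv$ has full support. If $v_i\ne v_{i'}$, a uniform subset contains exactly one of $i,i'$ with probability at least $j/d$, and swapping them changes $\bx^\top\bv$. This gives the upper bound.

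\paragraph{A bound without remainder.}
On the hypercube, draw $\lceil12\log(4/\delta)\rceil$ uniform sentinels and run $\Climb(S,1/\ug,1,\delta/4,\delta/4)$, with $\delta\le1/2$. The Paley--Zygmund inequality gives $\bbP(|\bx^\top\bmu|\ge\|\bmu\|_2/\sqrt2)\ge1/12$ for a uniform $\bx$. Hence $\|\bmm\|_\infty=\|\bmu\|_1\le\sqrt{2d}\,M$ with probability at least $1-\delta/4$.

By Lemma~\ref{lem:climb}, the following then holds with probability at least $1-\delta$. All pulls are safe, and there are at most $C\sigma^2L^2\Lambda$ of them, whatever $d$ is. The level $\max\{\ug,1/(\sqrt{2d}\,w)\}$ is safe for all $2^d$ arms, and is within a factor $8\sqrt{2d}$ of the largest such level. It can replace $\ug$ as the input of any safe algorithm.

\subsection{Impact of the safety parameter}

For the canonical basis with $\bmu\ge0$, as in \citet{wang}, we have $\kappa(\cC_\lambda)=\dim\cC_\lambda=|Z_\lambda|$. The integral of this quantity is $\sum_k\log(\gamma_k^\star/\ug)$, where $\gamma_k^\star=1/\max\{1,m_k\}$ is the largest safe level of arm $k$. Each arm must be escalated separately.

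The price can also vary by a factor of order $d$ on a single arm set. Take $\bx_k=(1,t_k,\dots,t_k^{d-1})$ for $K\ge2d$ distinct reals $t_k$. These arms are in general position, so $\kappa(\cC_\cX)\le2$. Now let $\bv$ list the coefficients of $\prod_{k\le j}(t-t_k)^2$, with $j=\lfloor(d-1)/2\rfloor$. A large multiple of $\bv$ blocks all arms except $j$ independent ones, so $\kappa^{\mathrm{wc}}(\cX)\ge j$.

\section{Conclusion}

The cost of safe escalation is set by minimum distance at moderate confidence and by dimension at high confidence. For arms in general position we found the whole transition up to constants. Two questions remain open. For arbitrary arm sets at intermediate confidence, our bounds may differ by a factor of order $\log^2(d/\delta)/\log(1/\delta)$. Also, our sweeps and decision rule treat the arms separately, so the remainder has a poor dependence on $K$. Combining sentinels with an optimal design should improve it.

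\appendix

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:climb}}

The case $S=\emptyset$ is immediate. Say that a test \emph{passes} if $|Y_i|\le i/4-h$ for some $i\le i_{\max}$.

For (a), we may assume $M>0$. Let $w^\star$ be the first term of $u,u/2,\dots$ with $M>w^\star/2$. Consider the test at scale $w^\star$ of one sentinel that attains $M$. By symmetry, assume that its signals have mean larger than $1/2$. Then $\exp((i/4-Y_i)/(2\sigma^2))$ is a supermartingale. By Ville's inequality, the test passes with probability at most $e^{-h/(2\sigma^2)}=\alpha$. If it does not pass, no scale below $w^\star$ is reached. For every value $w<u$ that is reached, the scale $2w$ then precedes $w^\star$, so $M\le w$.

Call a test \emph{easy} if its scale is at least $8M$. The easy tests form a deterministic list that precedes all other tests. Its length $n$ is at most $2|S|\Lambda$. Let $T$ be the duration of an easy test run without the cap $i_{\max}$. Its signals have mean in $[-1/8,1/8]$, so for integers $i\ge16h$,
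\[
\bbP(T>i)\le\bbP\big(|Y_i-\bbE Y_i|>i/16\big)\le2e^{-i/(512\sigma^2)}.
\]
By the choice of $i_{\max}$, all easy tests pass with probability at least $1-\delta'$. This gives (b).

The same tail bound shows that $T$ is stochastically dominated by $16h+1+512\sigma^2(\log2+X)$, where $X$ is a standard exponential variable. Since $\bbE e^{X/2}=2$, a sum of $n$ independent copies of $X$ exceeds $2n\log2+2\log(1/\delta')$ with probability at most $\delta'$. Outside this event, the easy tests use at most $C\sigma^2(n\log(1/\alpha)+\log(1/\delta'))$ pulls. When they all pass, $n\le|S|J$. By (a), the other tests occupy at most three scales, and each uses at most $i_{\max}$ pulls. This gives (c). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Call an iteration of the main loop an \emph{epoch}. Different epochs start with different values of $\rk Z$, so there are at most $d$ epochs. A sweep is run only when $u>1$, so there are at most $2\Lambda$ sweeps. There are thus at most $K(2\Lambda+d+2)$ measurements.

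Consider the event on which all measurements are accurate, the conclusions of Lemma~\ref{lem:climb} hold at each call, and $\|\bc\|_\infty\le\Gamma\|\bc_S\|_\infty$ in each epoch. The vector $\bc$ is determined before $S$ is drawn, so \eqref{eq:gamma} applies conditionally on the past. By \eqref{eq:alpha}, the event fails with probability at most
\[
\big(K(2\Lambda+d+2)+2d\big)\delta'+\sum_{i\ge1}\frac{2\delta}{8i^2}\le\delta.
\]
We work on this event from now on.

\paragraph{Safety.}
The first sweep is at level $\ug$, hence safe. We claim that afterwards
\begin{equation}\label{eq:inv}
\|\bmm_Z\|_\infty\le u,\qquad m_k>u/4\ \text{ for }k\in P,\qquad m_k<-u/4\ \text{ for }k\in N.
\end{equation}
A sweep at scale $u$ keeps in $Z$ only arms with $|m_k|\le3u/8$. It moves only arms with $|m_k|>u/8$, and moves them according to their true sign. So \eqref{eq:inv} holds once $u$ is halved.

In an epoch, every value $w$ reached by \Climb{} satisfies $w\ge M=\|\bmm_S\|_\infty$, by \eqref{eq:inv} and Lemma~\ref{lem:climb}(a). Since $\|\be\|_\infty\le u_0$, every such $w$ satisfies
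\begin{equation}\label{eq:cert}
\|\bmm_Z\|_\infty\le\Gamma\|\bc_S\|_\infty+\|\be\|_\infty\le\Gamma(M+u_0)+u_0\le3\Gamma\max(w,u_0).
\end{equation}
So the update of $u$ after \Climb{} preserves \eqref{eq:inv}. It follows that all pulls in sweeps, in \Climb{} and on $N$ are safe.

Let $\beta_k=g_k\max\{1,m_k\}$ when the loop ends. For $k\notin P$ we have $m_k\le1$ and $\beta_k=1$. For $k\in P$ we have $g_k\le1$ and $1/8<g_km_k\le1$. Hence $\beta_k\in[1/8,1]$ for all $k$, and the pulls of the decision rule are safe.

\paragraph{Correctness.}
Let $\rho_k=g_k\bx_k^\top\btheta$. The best safe reward is $\max\{0,\max_k\rho_k/\beta_k\}$. We have $\beta_k\le\hat\beta_k\le\beta_k+2\zeta$, so the action $g_k\bx_k/\hat\beta_k$ is safe. Its reward $\rho_k/\hat\beta_k$ is within $128\hat D\zeta=\varepsilon/2$ of $\rho_k/\beta_k$, and within $\varepsilon/4$ of $\hat\rho_k/\hat\beta_k$. The recommendation therefore loses at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$.

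\paragraph{Number of pulls.}
Since $\hat D=O(1)$, every measurement costs $O(\log\Lambda)$ pulls. Consider an epoch that starts with $(P,N,Z)$ and $u$, and put $\bar m=\max\{1,\|\bmm_Z\|_\infty\}$. As $\be$ is an orthogonal projection of $\bmm_Z$, we have $u_0\le\|\be\|_\infty+2\le(\sqrt K+2)\bar m$. By Lemma~\ref{lem:climb}(b), the scale after \Climb{} is $O(\bar m)$.

Each later sweep of the epoch starts with a scale $u'>1$ and a set $Z'\subseteq Z$ of the same rank as $Z$. The arms of $Z$ are linear combinations of those of $Z'$, so $\bar m=O(u')$ by \eqref{eq:inv}. Each sweep halves the scale, so the epoch has $O(1)$ sweeps. All measurements together therefore cost $O(\log\Lambda)$.

\Climb{} tests only scales $w>2u_0$. By \eqref{eq:cert} they lie in $[\bar m/(3\Gamma),u]$. Let $I=[\log\bar m,\log(u/4)]$, which is a possibly empty subinterval of $[0,\Lambda]$. The number of tested scales is at most $|I|/\log2+O(1)$. By Lemma~\ref{lem:climb}(c), the call costs at most
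\[
C\sigma^2\,q_{\alpha(Z)}(\cC(N,Z))\,\log\frac1{\alpha(Z)}\,|I|+O(\log\Lambda).
\]
By \eqref{eq:inv}, $(P_\lambda,N_\lambda,Z_\lambda)=(P,N,Z)$ for all $\lambda\in I$. In particular the intervals of different epochs are disjoint. Summing over the epochs proves the theorem. \qed

\section{Proof of the Lower Bound}\label{app:lower}

For a fixed direction $\bv$, a change of measure limits the growth of $\log\|\bv\|_{\bA_t}$. We need such a limit for a log-determinant, whose direction of fastest growth is random. The eigenvalues of $\bA_t$ may differ by a factor of $\ug^{-2}$, so a Euclidean net of directions would grow as $\ug\to0$. Lemma~\ref{lem:net} gives a net that works at all scales.

\subsection{Change of measure}

Let $\cF_t$ be generated by the internal randomness of the algorithm and the first $t$ rounds. Then $\bz_{t+1}$ and the event $\{\tau>t\}$ are $\cF_t$-measurable. For a second instance $\nu'=(\btheta',\bmu')$, let
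\[
\mathrm{KL}_t(\nu')=\frac{\|\btheta'-\btheta\|_{\bA_t}^2}{2\sigma_{\mathrm r}^2}+\frac{\|\bmu'-\bmu\|_{\bA_t}^2}{2\sigma^2}.
\]
We use the following standard form of the change of measure.

\begin{lemma}\label{lem:com}
Let $T$ be a stopping time and $\cE\in\cF_T$. Suppose that $T<\infty$ and $\mathrm{KL}_T(\nu')\le L/100$ on $\cE$, and that $\bbP_{\nu'}(\cE)\le\delta$. Then $\bbP_\nu(\cE)\le\delta^{4/5}$.
\end{lemma}
\begin{proof}
Let $\ell_t$ be the log-likelihood ratio of $\nu$ against $\nu'$. Under $\nu$, its increments are conditionally Gaussian, with mean equal to the increment of $\mathrm{KL}_t$ and variance twice the mean. So $\exp(9\ell_t-90\,\mathrm{KL}_t)$ is a nonnegative martingale, and $\bbE_\nu[\mathbf 1_\cE e^{9\ell_T}]\le e^{0.9L}$. Also $\bbE_\nu[\mathbf 1_\cE e^{-\ell_T}]=\bbP_{\nu'}(\cE)$. By H\"older's inequality,
\[
\bbP_\nu(\cE)\le\bbE_\nu[\mathbf 1_\cE e^{-\ell_T}]^{0.9}\,\bbE_\nu[\mathbf 1_\cE e^{9\ell_T}]^{0.1}\le\delta^{0.81}.\qedhere
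\]
\end{proof}

\subsection{Key lemma}

\begin{lemma}\label{lem:net}
Let $W\subseteq\R^d$ be a subspace of dimension $p\ge1$.
\begin{enumerate}
\item[(a)] There is a set $\cV\subseteq W\setminus\{0\}$ of size at most $(4K)^{3p}$, and of size $1$ if $p=1$, with the following property. For all $k$ and all $\bw\in W$ with $\bx_k^\top\bw=1$, some multiple $\bv$ of an element of $\cV$ satisfies
\[
\bx_k^\top\bv\ge1/2\qquad\text{and}\qquad|\bx_j^\top\bv|\le|\bx_j^\top\bw|\quad\text{for all }j\in[K].
\]
\item[(b)] Suppose $\bx_k$ is not orthogonal to $W$. The minimizer of $\sum_j\omega_j(\bx_j^\top\bw)^2$ over $\{\bw\in W:\bx_k^\top\bw=1\}$ is bounded uniformly over all positive weights $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $p=1$ is immediate. In general, the \emph{pattern} of $\bw\in W$ is the vector of signs of $(\bx_j^\top\bw)_{j}$. Only $\bw=0$ has the zero pattern. Fix one representative in $W$ for each nonzero pattern that occurs.

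Given $\bw\ne0$, let $\bff_1$ represent its pattern. Let $a_1>0$ be the minimum of $\bx_j^\top\bw/\bx_j^\top\bff_1$ over the $j$ with $\bx_j^\top\bff_1\neq0$. The pattern of $\bw-a_1\bff_1$ is that of $\bw$ with at least one more zero. Consider the arms in the zero set, as linear forms on $W$. The old ones vanish at $\bw$ and the new one does not, so their rank has increased. Repeating this step gives
\[
\bw=\sum_{i=1}^la_i\bff_i,\qquad l\le p,\quad a_i>0,
\]
where each $\bx_j^\top\bff_i$ is zero or has the sign of $\bx_j^\top\bw$. Hence replacing the $a_i$ by smaller nonnegative numbers does not increase any $|\bx_j^\top\bw|$.

Suppose $\bx_k^\top\bw=1$. The numbers $\xi_i=a_i\bx_k^\top\bff_i$ are nonnegative and sum to $1$. If $\bw$ is the minimizer in (b), dropping the terms with $\xi_i=0$ keeps it feasible and does not increase the objective. The minimizer is unique, so $\bw=\sum_{i:\xi_i>0}\xi_i\bff_i/(\bx_k^\top\bff_i)$. This is a convex combination of vectors from a fixed finite set, which proves (b).

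For (a), round each $\xi_i$ down to a multiple $\xi'_i$ of $1/(2p)$, and let $\bv=\sum_{i:\xi_i>0}\xi'_i\bff_i/(\bx_k^\top\bff_i)$. This vector has both required properties. Let $\cV$ be the set of all vectors obtained in this way. Each is determined by four choices.
\begin{itemize}
\item The index $k$, with $K$ possibilities.
\item The pattern of $\bw$. The hyperplanes $\bx_j^\perp$ have at most $K^{p-i}$ intersections of dimension $i$ in $W$. In dimension $i$, $K$ hyperplanes through the origin create at most $2\sum_{j<i}\binom{K-1}{j}\le2K^{i-1}$ regions \citep{cover}. So there are at most $2pK^{p-1}\le2K^p$ nonzero patterns.
\item The chain of zero sets, which together with the pattern of $\bw$ determines all the $\bff_i$. A zero set contains every arm in its span, as forms on $W$. The chain is therefore determined by an ordered list of $p$ arms and a set of ranks in $\{0,\dots,p-1\}$. There are at most $(2K)^p$ chains.
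\item The rounded coefficients, with at most $\binom{3p}{p}\le8^p$ possibilities.
\end{itemize}
The product is at most $2\cdot16^pK^{2p+1}\le(4K)^{3p}$.
\end{proof}

\subsection{A speed limit for safe algorithms}

We work under the hypotheses of Theorem~\ref{thm:lower}, and probabilities are under $\nu$ unless stated otherwise. The integral in the theorem is at most $d\Lambda$. We may thus assume that $\Lambda$ exceeds any given constant of size $O(1)$, and that $B\le\Lambda^2$.

Let $\tau'$ be the largest $t\le\min(\tau,B)$ such that the first $t$ pulls are safe for $\nu$. For an interval $I=[\lambda_1,\lambda_2)\subseteq[0,\Lambda)$, let
\[
T_k(I)=\#\{t\le\tau':k_t=k,\ e^{-\lambda_2}<\gamma_t\le e^{-\lambda_1}\}.
\]

\begin{proposition}\label{prop:speed}
Suppose $(P_\lambda,N_\lambda,Z_\lambda)=(P,N,Z)$ for all $\lambda\in I$. Let $U\subseteq\cC(N,Z)$ be a subspace of dimension $p$, with $1\le p\le p_\delta$. Then
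\[
\sum_{k\in\supp U}\bbE[T_k(I)]\ge\frac{\sigma^2L}{1600}\,p\,|I|-O(\log\Lambda).
\]
\end{proposition}

\begin{proof}
The claim depends on $U$ only through its support and dimension. We may therefore take $U$ from a finite list that depends only on $\cX$, which makes all constants below uniform. We may also assume that $|I|$ exceeds any given constant of size $O(1)$.

Fix a subspace $W\subseteq\R^d$, orthogonal to the arms of $N$, that $\bv\mapsto(\bx_k^\top\bv)_{k\in Z}$ maps bijectively onto $U$. Let $\cV$ be given by Lemma~\ref{lem:net}. Then
\begin{equation}\label{eq:union}
|\cV|\,\delta^{4/5}\le1/64.
\end{equation}
For $p=1$ this follows from $\delta\le1/200$. For $p\ge2$ it follows from $|\cV|\le\delta^{-3/8}$ and $L\ge16\log8$.

Put $\gamma_-=e^{-\lambda_2}\ge\ug$, $\gamma_+=e^{-\lambda_1}\le1$ and $b=\sigma^2L/200$. We have $|m_k|\le1/\gamma_+$ for $k\in Z$, and $m_k\ge1/\gamma_-$ for $k\in P$.

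\emph{Step 1: the algorithm rarely skips a scale.}
Fix $\bv\in\cV$. Say that $y>0$ is \emph{skipped} if some round $t\le\tau$ has
\[
\|\bv\|_{\bA_{t-1}}\le y<\sqrt b\,|\bz_t^\top\bv|.
\]
Let $v_{\min}$ be the smallest nonzero value of $|\bx_k^\top\bv|$. We claim that
\begin{equation}\label{eq:skip}
\bbP(y\text{ is skipped})\le2\delta^{4/5}\qquad\text{if}\quad\Lambda\gamma_-\|\bv\|_{\bG}\le y\le\sqrt b\,\gamma_+v_{\min}.
\end{equation}
Let $\bmu_\pm=\bmu\pm2\sqrt b\,\bv/y$ and $\nu_\pm=(\btheta,\bmu_\pm)$. Since $|\bx_k^\top\bv|\le\|\bv\|_\bG$, we have $\ug\,\bx_k^\top\bmu_\pm\le1/2+2\sqrt b/\Lambda\le1$. So $\nu_\pm$ are instances.

Let $\cE_\pm$ be the event that some round $t\le\tau$ has $\|\bv\|_{\bA_{t-1}}\le y<\pm\sqrt b\,\bz_t^\top\bv$. At such a round $k_t\notin N$, so
\[
\bz_t^\top\bmu\ge-\frac{\gamma_t}{\gamma_+}\ge-\frac{|\bz_t^\top\bv|}{\gamma_+v_{\min}}\ge-\frac{\sqrt b\,|\bz_t^\top\bv|}{y},
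\qquad\text{hence}\qquad
\bz_t^\top\bmu_\pm\ge\frac{\sqrt b\,|\bz_t^\top\bv|}{y}>1.
\]
The pull is unsafe for $\nu_\pm$, so $\bbP_{\nu_\pm}(\cE_\pm)\le\delta$. If $t$ is the first such round, $T=t-1$ is a stopping time and $\mathrm{KL}_T(\nu_\pm)\le2b/\sigma^2=L/100$. Lemma~\ref{lem:com} gives \eqref{eq:skip}.

\emph{Step 2: the algorithm must gather information on all of $W$.}
Fix $\bv\in\cV$. Choose $k\in Z$ with $\bx_k^\top\bv\ne0$, and let $\bv'=\bv/(\bx_k^\top\bv)$. Put $D_1=D\max_j\|\bx_j\|$ and $R=3D_1+3\varepsilon$. Consider
\[
\nu'=(\btheta+R\bv',\ \bmu-\bv'/\gamma_+),\qquad\nu''=(\btheta-R\bv',\ \bmu).
\]
Both are instances when $|I|$ is large, because $\ug/\gamma_+\le e^{-|I|}$. Under $\nu'$, the action $\bx_k$ is safe and has reward at least $R-D_1$. Under $\nu''$, the zero action is safe. If a recommendation $\bz$ were correct for both, adding the two optimality conditions would give
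\[
2D_1\ge2\bz^\top\btheta\ge R-D_1-2\varepsilon,
\]
which is false.

There is a constant $a_0>0$, with $1/a_0=O(1)$, such that $\|\bv\|_{\bA_\tau}\le a_0\gamma_+$ implies $\mathrm{KL}_\tau(\nu')\le L/100$ and $\mathrm{KL}_\tau(\nu'')\le L/100$. The recommendation is incorrect for $\nu'$ or for $\nu''$. Applying Lemma~\ref{lem:com} in each case gives
\[
\bbP\big(\tau<\infty,\ \|\bv\|_{\bA_\tau}\le a_0\gamma_+\big)\le2\delta^{4/5}.
\]
Let $\cE^\star$ be the event that $\tau'=\tau$ and $\|\bv\|_{\bA_\tau}>a_0\gamma_+$ for all $\bv\in\cV$. By \eqref{eq:union}, $\bbP(\cE^\star)\ge1/2-\delta-1/32\ge3/8$.

The matrix $\bA_\tau$ is a nonnegative combination of the $\bx_j\bx_j^\top$. On $\cE^\star$, Lemma~\ref{lem:net}(a) therefore gives $\gamma_+|\bx_k^\top\bw|\le O(1)\|\bw\|_{\bA_\tau}$ for all $\bw\in W$ and all $k$. Summing the squares over $k$,
\begin{equation}\label{eq:final}
\gamma_+^2\|\bw\|_\bG^2\le O(1)\,\|\bw\|_{\bA_{\tau'}}^2\qquad\text{for all }\bw\in W,\text{ on }\cE^\star.
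\end{equation}

\emph{Step 3: a potential that sees only the levels of $I$.}
From now on, replace each arm by its orthogonal projection on $W$, and take matrices, inverses and determinants on $W$. For $\bn\in\R_+^K$, let
\[
\bH(\bn)=\Lambda^2\gamma_-^2\bG+\sum_kn_k\bx_k\bx_k^\top,\qquad
\Psi(\bn)=\log\det\bH(\bn)-\log\det\big(\bH(\bn)+\gamma_+^2\bG\big).
\]
Write $\bH_t$ and $\Psi_t$ for their values at $n_k(t)=\sum_{i\le t:k_i=k}\gamma_i^2$. The partial derivatives of $\Psi$ satisfy
\[
0\le\partial_k\Psi=\bx_k^\top\big(\bH^{-1}-(\bH+\gamma_+^2\bG)^{-1}\big)\bx_k\le\bx_k^\top\bH^{-1}\bx_k=\partial_k\log\det\bH.
\]
So $\Psi_t$ is nondecreasing. We have $\Psi_0\le-2p|I|+2p\log\Lambda$, and \eqref{eq:final} gives $\Psi_{\tau'}\ge-O(1)$ on $\cE^\star$. Hence
\begin{equation}\label{eq:need}
\bbE[\Psi_{\tau'}-\Psi_0]\ge\tfrac34\,p\,|I|-O(\log\Lambda).
\end{equation}

Arms with zero projection do not change $\Psi$. Two other kinds of increments are negligible. First, a pull with $\gamma_t\le\gamma_-$ increases $\Psi$ by at most $\Lambda^{-2}$, and there are at most $\Lambda^2$ such pulls up to time $\tau'$.

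Second, consider the growth of $n_k$ beyond $\gamma_+^2$. The vector $\bw_k=\bH^{-1}\bx_k/(\bx_k^\top\bH^{-1}\bx_k)$ is a minimizer as in Lemma~\ref{lem:net}(b), so it is bounded. We have $\bH^{-1}-(\bH+\gamma_+^2\bG)^{-1}\preceq\gamma_+^2\bH^{-1}\bG\bH^{-1}$ and $\bx_k^\top\bH^{-1}\bx_k\le1/n_k$. Therefore
\[
\partial_k\Psi\le\gamma_+^2\,(\bx_k^\top\bH^{-1}\bx_k)^2\,\|\bw_k\|_\bG^2\le O(1)\,\gamma_+^2/n_k^2.
\]
The integral of this bound over $n_k\ge\gamma_+^2$ is $O(1)$.

Call a round $t\le\tau'$ \emph{active} if $\bx_{k_t}$ has nonzero projection, $\gamma_t>\gamma_-$, and $n_{k_t}(t-1)<\gamma_+^2$. Put $\tilde\bz_t=\min(\gamma_t,\gamma_+)\bx_{k_t}$. In an active round, the part of the increase of $n_{k_t}$ that lies below $\gamma_+^2$ is at most $\min(\gamma_t,\gamma_+)^2$. By the matrix determinant lemma,
\begin{equation}\label{eq:active}
\Psi_{\tau'}-\Psi_0\le O(1)+\sum_{t\text{ active}}\log\big(1+\tilde\bz_t^\top\bH_{t-1}^{-1}\tilde\bz_t\big).
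\end{equation}
An active pull is safe and above level $\gamma_-$, so $k_t\notin P$. Its projection is nonzero, so $k_t\notin N$ and $k_t\in\supp U$. Each arm has at most one active pull above level $\gamma_+$. The number of active rounds is thus at most $K+\sum_{k\in\supp U}T_k(I)$.

\emph{Step 4: fast growth forces skipped scales.}
For an active round $t$ and $\bv\in W\setminus\{0\}$, let $f_t(\bv)=(\tilde\bz_t^\top\bv)^2/\|\bv\|_{\bH_{t-1}}^2$. Its maximum over $W$ is $\tilde\bz_t^\top\bH_{t-1}^{-1}\tilde\bz_t$. The matrix $\bH_{t-1}$ is a positive combination of the $\bx_j\bx_j^\top$. By Lemma~\ref{lem:net}(a), the maximum of $f_t$ over $\cV$ is therefore at least a quarter of its maximum over $W$. It follows that
\[
\log\big(1+\tilde\bz_t^\top\bH_{t-1}^{-1}\tilde\bz_t\big)\le4\max_{\bv\in\cV}\log\big(1+f_t(\bv)\big).
\]
For $f\ge0$, let $\phi(f)=\max\{1,\min(bf,1+f)\}$. Then
\[
\log(1+f)\le1/b+\log\phi(f).
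\]
This is clear if $bf\le1$ or $bf\ge1+f$. In the remaining case it follows from $1+f\le bf(1+1/b)$. Define the possibly empty intervals
\[
J_t(\bv)=\Big[\|\bv\|_{\bH_{t-1}},\ \sqrt{\phi(f_t(\bv))}\,\|\bv\|_{\bH_{t-1}}\Big).
\]
The last two inequalities give
\begin{equation}\label{eq:step}
\log\big(1+\tilde\bz_t^\top\bH_{t-1}^{-1}\tilde\bz_t\big)\le\frac4b+8\sum_{\bv\in\cV}\int_{J_t(\bv)}\frac{dy}y.
\end{equation}

Fix $\bv\in\cV$. Since $\phi(f)\le1+f$, the interval $J_t(\bv)$ lies in $[\|\bv\|_{\bH_{t-1}},\|\bv\|_{\bH_t})$. The intervals of different rounds are thus disjoint. If $J_t(\bv)$ is nonempty, then $\phi(f_t(\bv))\le bf_t(\bv)$. So every $y\in J_t(\bv)$ satisfies
\[
\|\bv\|_{\bA_{t-1}}\le y<\sqrt b\,|\tilde\bz_t^\top\bv|\le\sqrt b\,|\bz_t^\top\bv|.
\]
Every such $y$ is skipped, and lies in $[\Lambda\gamma_-\|\bv\|_\bG,\ \sqrt b\,\gamma_+\|\bv\|_\bG]$. This range has logarithmic length at most $|I|+O(1)$. The bound \eqref{eq:skip} applies on all of it except a part of logarithmic length $O(1)$. By Fubini's theorem,
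\[
\bbE\sum_{t\text{ active}}\int_{J_t(\bv)}\frac{dy}y\le2\delta^{4/5}|I|+O(1).
\]
Combining this with \eqref{eq:union}, \eqref{eq:active} and \eqref{eq:step},
\[
\bbE[\Psi_{\tau'}-\Psi_0]\le\frac4b\sum_{k\in\supp U}\bbE[T_k(I)]+\frac{|I|}4+O(1).
\]
With \eqref{eq:need}, we get $\sum_{k\in\supp U}\bbE[T_k(I)]\ge bp|I|/8-O(\log\Lambda)$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Split $[0,\Lambda)$ into at most $K+1$ intervals $I=[\lambda_1,\lambda_2)$ on which the partition is constant. Let $\cC_I$ be the code on $I$. By Proposition~\ref{prop:speed}, there is a number $a_I=\sigma^2L|I|/1600-O(\log\Lambda)$ such that
\[
\sum_{k\in\supp U}\bbE[T_k(I)]\ge a_I\dim U\qquad\text{for all subspaces }U\subseteq\cC_I\text{ with }\dim U\le p_\delta.
\]
By the definition of $\kappa_p$, this gives $\sum_k\bbE[T_k(I)]\ge a_I\,\kappa_{p_\delta}(\cC_I)$. Different intervals count pulls at disjoint ranges of levels. Hence
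\[
B\ge\bbE[\tau']\ge\sum_Ia_I\,\kappa_{p_\delta}(\cC_I)\ge\frac{\sigma^2L}{1600}\int_0^\Lambda\kappa_{p_\delta}(\cC_\lambda)\,d\lambda-O(\log\Lambda),
\]
where the last step uses $\kappa_{p_\delta}\le d$. \qed

\section{Proofs of the Corollaries}

All three follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:basic}.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For (a), use $\kappa_{p_\delta}\ge\kappa$, $q_{\alpha_\lambda}\le2\kappa\log(1/\alpha_\lambda)$ and $\log(1/\alpha_\lambda)\le C\log(d/\delta)$. For (b), we have $\cC_\lambda=\cC_\cX$ and $\alpha_\lambda=\delta/8$ outside an interval of bounded length. For (c), we have $p_\delta\ge d$, so $\kappa_{p_\delta}(\cC_\lambda)=\dim\cC_\lambda\ge q_{\alpha_\lambda}(\cC_\lambda)$. Moreover $\log(1/\alpha_\lambda)\le2L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
A nonzero $\bv$ is orthogonal to at most a fraction $(d-1)/n\le n^{-1/2}$ of the arms. Uniform sentinels thus give
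\[
q_{\delta/8}(\cC_\cX)\le\min\big\{d,\lceil2\log(8/\delta)/\log n\rceil\big\}\le Cd_\delta.
\]
Since $K\le2n$, we also have $\kappa_{p_\delta}(\cC_\cX)\ge\min(p_\delta,d)\ge cd_\delta$. This proves (a).

In (b), $\cC_\lambda=\cC_\cX$ whenever $e^\lambda\ge\|\bmm\|_\infty$. Any $d$ of the $n$ vectors form a basis. So there is $a>0$, depending only on $\cX$, such that at most $d-1$ of them have $|m_k|<a\|\bmm\|_\infty$. If $e^\lambda<a\|\bmm\|_\infty$, then $N_\lambda$ contains, up to sign, at least $n-d+1\ge d$ of the vectors. In that case $\cC_\lambda=\{0\}$. The remaining values of $\lambda$ form an interval of length $O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wc}]
Let $\bv$ attain $\kappa^{\mathrm{wc}}(\cX)$. Take $\bmu=\bv/(2\ug\max_k|\bx_k^\top\bv|)$, or $\bmu=0$ if $\bv=0$. Then $\kappa(\cC_\lambda)=\kappa^{\mathrm{wc}}(\cX)$ outside an interval of length $O(1)$. Corollary~\ref{cor:all}(a) gives the lower bound.

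Conversely, take any $\bmu$ and an interval $[\lambda_1,\lambda_2)$ with constant partition $(P,N,Z)$. Let $\bmu'$ be the orthogonal projection of $\bmu$ on the span of the arms of $Z$. Then $\|\bmu'\|=O(e^{\lambda_1})$, while $|m_k|\ge e^{\lambda_2}$ for $k\notin Z$. If $\lambda_2-\lambda_1$ exceeds a constant, $\bx_k^\top(\bmu-\bmu')$ is therefore positive on $P$, negative on $N$ and zero on $Z$. Hence $\int_0^\Lambda\kappa(\cC_\lambda)\,d\lambda\le\kappa^{\mathrm{wc}}(\cX)\Lambda+O(1)$, which gives the upper bound.

Finally, let $\cX=-\cX$ and let $(P,N,Z)$ be the sign partition of some $\bv$. A vector orthogonal to the arms of $N$ is also orthogonal to those of $P$. So every word of $\cC(N,Z)$, extended by zeros, belongs to $\cC_\cX$. This gives $\kappa(\cC(N,Z))\le\kappa(\cC_\cX)$, with equality for $\bv=0$.
\end{proof}

\end{document}
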